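# On Lifting Conditional Independence from Ranks to Probabilities: A Characterization of Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Natural conditional (or ranking) functions are orders of magnitude of infinitesimal probabilities. The paper asks when one can go back from ranks to probabilities without losing prescribed independencies. Let Σ be an arbitrary set of conditional independence statements about finitely many variables. Call Σ liftable if every ranking function satisfying Σ, on any finite ranges, gives the orders of magnitude of an analytic curve of strictly positive measures which starts at the uniform measure and satisfies Σ. It is proved that Σ is liftable if and only if it is equivalent, for ranking functions, to the separation statements of a Lauritzen–Wermuth–Frydenberg chain graph. If only non-standard measures are demanded instead of such curves, Σ must still agree with a chain graph on all measures near the uniform one, and on all strictly positive measures if its probabilistic model has an analytic parametrization.

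Toward the end of his (1994), Wolfgang Spohn suggested that the laws of conditional independence might first be found for natural conditional functions, or NCFs, and then be carried over to probability measures. The vehicle was to be the homomorphism which sends an infinitesimal probability to its order of magnitude. He added a reservation about it, and with good reason: the appendix of that paper contains an NCF violating a probabilistic law of Studený's. Two other matters were set aside there. One is how to define lists of direct causes when variables may be simultaneous. The other is whether the independencies generated by such lists have a privileged epistemological status.

I want to show that these three matters belong together. If we ask for which sets of independencies the homomorphism can be inverted, in the sense of Definition 2 below, the answer is: for those equivalent to a list of direct causes with simultaneity allowed, and for no others. The question mentions no graph and no temporal order. Both will be constructed from the independencies.

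Let I be a finite set of variables, each with a finite range. The ranges are not fixed in advance; "all NCFs" and "all measures" will refer to all choices of finite ranges. A *world* assigns a value to each variable. For S ⊆ I, an *S-state* is the set of worlds agreeing on S with a given world. An *NCF* is a function κ from worlds to natural numbers with minimum 0. For a set A of worlds, κ(A) is the minimum of κ on A, with κ(∅) = ∞. I write κ_S and P_S for the values of an NCF κ and of a probability measure P on the S-states.

**Definition 1:** A *statement* (i, j; S) consists of two distinct variables i and j, its *ends*, whose order is immaterial, and a set S containing both, its *scope*. It says that i and j are independent conditional on S − {i, j}. A function *splits* at i, j iff it is the sum of a function not depending on i and a function not depending on j. An NCF κ *satisfies* (i, j; S) iff κ_S splits at i, j, and a strictly positive measure P does so iff log P_S splits at i, j.

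These are the usual notions of independence. Nothing is lost by taking single variables as ends.¹ From now on Σ is any set of statements; no closure properties are assumed.

**Definition 2:** Let ε be a positive hyperreal infinitesimal. A *weak lift* of κ is a hyperreal-valued probability measure P such that, for each world ω, the ratio P(ω)/ε^κ(ω) is finite and not infinitesimal. A *lift* of κ is a family of strictly positive measures P_t, depending analytically on t ∈ (0, 1], such that P_1 is uniform and each P_t(ω)/t^κ(ω) stays between positive constants. Σ is *(weakly) liftable* iff every NCF satisfying Σ has a (weak) lift satisfying Σ.

A lift yields a weak lift on setting t = ε. The homomorphism says that κ satisfies every statement which one of its weak lifts satisfies.² Every NCF has the familiar lift with P_t proportional to t^κ, but this may destroy independencies.

Sometimes every lift does. Let X, Y, Z be binary, and let κ be 0 where Y = Z, 1 at (X, Y, Z) = (1, 1, 0), and 2 elsewhere. Then X is independent of Y and also of Z. In a weak lift preserving both independencies, P(Y = 1 | X = x) − P(Z = 1 | X = x) could not depend on x. But it is of order ε for x = 1 and at most of order ε² for x = 0.

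What is known about this? Geiger and Pearl (1990) proved completeness for lists of causes in the probabilistic case, and Hunter (1991) did so for NCFs. For such lists one can translate the conditional tables one by one, as is customary in the work on qualitative networks (cf. Darwiche and Goldszmidt 1994, Goldszmidt and Pearl 1996). Studený (1995) showed that NCF-independence has no finite axiomatization. Li (2022) and Kühne and Yashfe (2022) showed that probabilistic implication is undecidable, and Hannula (2023) compares independence over different semirings. None of this determines which sets of statements can be lifted. For that we need the graphs of Lauritzen and Wermuth (1989) and Frydenberg (1990).

**Definition 3:** A *chain graph* G joins some pairs of variables by a line or by an arrow, in such a way that no cycle following lines and forward arrows contains an arrow. Its *components* are the maximal sets connected by lines. The *parents* of a component are the variables sending an arrow into it. An(S) is the set of variables from which S can be reached along lines and forward arrows, S included. The *moral graph* for S is the undirected graph on An(S) joining two variables iff they are joined in G or are parents of one component within An(S). Sep(G) is the set of statements (i, j; S) such that every path from i to j in this moral graph has an inner vertex in S.

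Number the components τ_1, ..., τ_n so that all arrows point forward, and put V_r = τ_1 ∪ ... ∪ τ_r. Then Sep(G) contains the statements

(C) (u, v; V_r), for all distinct non-adjacent u ∈ τ_r and v ∈ V_r.

Conversely, every strictly positive measure satisfying (C) satisfies Sep(G) (Frydenberg 1990; Lauritzen 1996, Theorem 3.34). If the members of a component are regarded as simultaneous, (C) says that two variables not directly related are independent given all other variables up to the time of the later one. With one variable per component, these are the independencies belonging to Spohn's lists of direct causes.

**Theorem 1:** For every chain graph G, Sep(G) is liftable, and the lifts can be chosen rational in t. Each statement outside Sep(G) is violated by some NCF satisfying Sep(G).

This is the easy direction. Its second sentence is the counterpart for NCFs of the probabilistic completeness theorem of Studený and Bouckaert (1998). The main result is the converse.

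**Theorem 2:** A set Σ of statements is liftable if and only if there is a chain graph G such that Σ and Sep(G) are satisfied by the same NCFs.

The graph can be read off from Σ as follows.³

**Definition 4:** Two distinct variables are *adjacent* iff they are not the ends of any statement in Σ. A *trek* is a sequence v_0, ..., v_n of variables (n ≥ 0), with consecutive terms distinct, such that there are no p < q and (v_p, v_q; S) ∈ Σ with v_{p+1}, ..., v_{q−1} all outside S. For σ = (i, j; S) ∈ Σ, D(σ) is the set of all v ∉ S which can be reached both from i and from j by treks having no term in S except the first. The graph G(Σ) has an arrow u → v iff u and v are adjacent and some σ ∈ Σ has u in its scope and v in D(σ). All other adjacent pairs are joined by lines.

One may think of D(σ) as the common effects which σ had to leave out of its scope. For general Σ the definition may give arrows in both directions, or cycles. Already weak liftability excludes this, and yields much more.

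**Theorem 3:** If Σ is weakly liftable, then G = G(Σ) is a chain graph and Σ ⊆ Sep(G). Moreover, for each choice of ranges there is a neighborhood of the uniform measure in which Σ and Sep(G) are satisfied by the same measures.

The analytic curve in Definition 2 serves only to pass from this neighborhood to extreme probabilities. A parametrization does the same. Call Σ *parametrizable* iff, for each choice of ranges, the strictly positive measures satisfying Σ form the image of a connected open subset of some Euclidean space under an analytic map.

**Theorem 4:** Σ is weakly liftable and parametrizable if and only if there is a chain graph G such that Σ and Sep(G) are satisfied by the same NCFs and by the same strictly positive measures.

The proofs are in the appendix. The difficulty is that an NCF refuting liftability has to satisfy all of Σ, about which we know nothing. It is overcome by two constructions. In both, two statements impose the same condition on sixteen worlds of rank 0, while a slightly disbelieved world disturbs only one of them. The first construction (Lemma 4) produces the causal order. The second (Lemma 6) shows that no statement of Σ can disregard that order.

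What follows for Spohn's questions? The causal independencies do have a distinguished position: in the sense of Theorem 2, they are the ones on which plain belief can always be understood as a limit of probabilistic belief. The theorem also selects one treatment of simultaneous variables among the several chain graph semantics on offer, namely (C). And it limits the hope of transferring completeness proofs, since a general transfer of models by lifts is available only for the structures whose completeness theory is already known. For the theory of graphical models, finally, it is a characterization of chain graph models among all sets of independence statements.⁴

Two limits should be stated. The counter-examples use large ranges, so nothing is claimed about a fixed choice of ranges such as the binary one. And I do not know whether weak liftability alone implies the conclusion of Theorem 2. By Theorem 3, an exception would need additional probabilistic solutions which stay away from the uniform measure. The conclusion of Theorem 3, at any rate, does not imply weak liftability, as the last example of the appendix shows.

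## Appendix

The NCFs below are given by formulas in finitely many coordinates. Each coordinate is assigned to a variable, and the value of a variable is the tuple of its coordinates.⁵ For any such formula f, f_R denotes its minimum over the coordinates of the variables outside R. A set R *meets* a sequence of variables iff it contains one of its terms; otherwise it *misses* it.

*Walks and wires:* Let G be a chain graph. A walk may repeat variables, so I distinguish its positions from the variables they carry. A *collider* of a walk is a run of positions p, ..., q (p ≤ q) of the form

v_{p−1} → v_p — ... — v_q ← v_{q+1}.

An *open walk* for (i, j; S) is a walk from i to j such that S meets every collider and no inner position outside the colliders carries a variable of S.

A *wire* U is a walk with some of its colliders designated as *gates*. The remaining positions form its *spine*. Each spine position p gets a bit s_p, and each gate position gets a coordinate y_p ∈ {−1, 0, 1}; both are assigned to the variable at that position. The *cost* c(U) is the sum of |s_p − s_{p+1}| over consecutive spine positions and, for each gate p, ..., q with flanking bits a = s_{p−1} and b = s_{q+1}, of

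|a − b| + a·y_p − b·y_q + 2(|y_p − y_{p+1}| + ... + |y_{q−1} − y_q|).

Inspection of the four cases for a, b shows that this term is non-negative. It vanishes iff the y's are all equal and either a = b or their common value is b − a. So it can always be made 0 by a choice of the y's; but if one of them is 0, it vanishes only when all are 0 and a = b.

A *circuit* is a wire, or two wires with a *link* between a spine position of the one and a spine position of the other. Its *R-graph* has the positions as vertices and joins consecutive or linked positions, with two changes: each gate missed by R is deleted, and for each other gate a *bridge* joins its two flanking positions. An *R-path* is a simple path in this graph whose end positions carry variables in R and whose inner positions do not. The circuit is *safe* for Σ iff there is no (u, v; R) ∈ Σ with an R-path from a position carrying u to one carrying v.

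**Lemma 1:** (a) A statement lies outside Sep(G) iff it has an open walk.⁶

(b) Let a wire have m colliders, all of them gates. If it contains an R-path between positions carrying distinct variables u and v, then (u, v; R) has an open walk with at most m colliders.

*Proof:* (a) From each position of an open walk one reaches an end or a collider along lines and forward arrows, so the walk lies in An(S). Skipping its colliders gives a connection in the moral graph with no inner vertex in S.

Conversely, take a path in the moral graph with no inner vertex in S, and replace each edge not in G by a collider through the component concerned. The resulting walk lies in An(S), and it is open except that S may miss some colliders. From a position in such a collider take a shortest walk to S along lines and forward arrows, and insert it together with its reversal. If this detour consists of lines, S now meets the collider. Otherwise the collider is replaced by one at the far end of the detour, which S meets. Repeating this gives an open walk.

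(b) Each gate of the R-graph has a position carrying a variable in R. So the path either stays within one gate, or consists of a possibly empty initial stretch in a gate, a middle part moving in one direction along spine and bridges, and a possibly empty final stretch in a gate. Replace the bridges by their gates. The resulting walk leaves the initial stretch against an arrow and enters the final stretch along an arrow. Hence its colliders are just the inserted gates, and it is open. ∎

**Lemma 2:** Let a circuit be safe for Σ. Let f be a positive multiple of the total cost of its wires, plus functions of single spine bits, plus a function of the two linked bits. Then f_R splits at u, v for each (u, v; R) ∈ Σ.

*Proof:* Minimizing over a gate missed by R turns its term into 0. Every remaining summand involves one position or two neighbors in the R-graph. Now minimize separately over each maximal connected set of positions carrying variables outside R. What remains is a sum of functions, each involving only positions which are pairwise joined by R-paths. None of them involves both u and v. ∎

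*Proof of Theorem 1:* Let F_r be the vector space of real functions on the V_r-states which split at all pairs u, v listed for r in (C). For f = (f_1, ..., f_n) with f_r ∈ F_r, put

(1) P^f = ∏_r exp(f_r)/Z_r,

where Z_r is the sum of exp(f_r) over the values of the variables in τ_r. The marginal of P^f on V_r is the product of the first r factors. Its logarithm is f_r plus a function of the V_{r−1}-state. So P^f satisfies (C) and hence Sep(G). Every strictly positive P satisfying Sep(G) is of this form, with f_r = log P_{V_r}. Thus Sep(G) is parametrizable.

If κ satisfies Sep(G), take f_r = (log t)·κ_{V_r}. The r-th factor of (1) is then t^(κ_{V_r} − κ_{V_{r−1}}), divided by a polynomial in t whose values on (0, 1] lie between 1 and the number of τ_r-states. This is the required lift.

If (i, j; S) ∉ Sep(G), make an open walk for it into a wire U with all colliders as gates. By Lemma 1 it is safe for Sep(G), so the NCF c(U) satisfies Sep(G) by Lemma 2. Fix at 0 all gate coordinates of variables in S. Then c(U)_S is 0 if the two end bits agree and positive if they differ. So it does not split at i, j. ∎

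**Lemma 3:** Let κ be an NCF, and let ω_e, for e ∈ {0, 1}⁴, be worlds of rank 0. Suppose that changing e_1 alters no variable of S except i, changing e_2 none of S except j, changing e_3 none of S′ except k, and changing e_4 none of S′ except l. Let A_e and A′_e be the S-state and the S′-state of ω_e. Suppose that the 32 *gaps* κ(A_e − {ω_e}) and κ(A′_e − {ω_e}) are positive and that one is smaller than all the others. Then no weak lift of κ satisfies both (i, j; S) and (k, l; S′).

*Proof:* Let P be such a lift. Give e the sign + or − according to the parity of e_1 + ... + e_4. The first statement gives ∏_e P(A_e)^{±1} = 1, and the second gives the same for the A′_e. Divide the two products and cancel the factors P(ω_e). We obtain a product of 32 factors (1 + η)^{±1} equal to 1, where each η has the order of ε raised to the corresponding gap, or is 0 if that gap is infinite. All the η are infinitesimal, and one of them, η*, is non-zero and infinitely larger than the others. So the product is 1 ± η*(1 + δ) with δ infinitesimal, which is not 1. ∎

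In Lemmas 4, 5, and 6, Σ is assumed to be weakly liftable. Note that segments and reversals of treks are treks. If R meets a trek, call its first term in R its *entry* in R. A statement (u, v; R) ∈ Σ is *active* on a set of treks iff both u and v are entries in R of members of the set. It *sees* the set iff, in addition, R meets all members.

**Lemma 4:** Let 𝓛 be a finite set of treks, closed under non-empty initial segments, on which some statement is active. Then there is an active statement whose scope meets every member of 𝓛 that is met by the scope of any active statement.

*Proof:* With each active statement associate the set of members of 𝓛 met by its scope. Suppose that more than one of these sets is maximal. Choose two distinct maximal ones, 𝒜 and 𝒜′, with 𝒞 = 𝒜 ∩ 𝒜′ as large as possible. Let them belong to (i, j; S) and (k, l; S′). Then:

(2) If L ∈ 𝒜 − 𝒜′ and L′ ∈ 𝒜′ − 𝒜, no statement of Σ sees 𝒞 ∪ {L, L′}.

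For otherwise this set would lie in a maximal set different from 𝒜 whose intersection with 𝒜 includes 𝒞 ∪ {L}.

Fix such L and L′. By closure under initial segments, 𝓛 contains treks L_1 and L_2 whose only terms in S are their last terms, i and j. Likewise it contains L_3 and L_4 whose only terms in S′ are their last terms, k and l. We form five bundles of treks. Let ℬ_0 = 𝒞 ∪ {L, L′}. For g = 1, ..., 4:

- If L_g ∈ 𝒞, let M_g = L_g and ℬ_g = {L_g}.
- Otherwise, call g *compound*. Let M_g = L′ for g = 1, 2 and M_g = L for g = 3, 4, and let ℬ_g = 𝒞 ∪ {L_g, M_g}.

In each case M_g ∈ ℬ_0, and (2) applies to ℬ_0 and to each compound bundle.

For each bundle and each of its treks introduce a fresh string of bits, one for each term, assigned to the variable which is that term. The first bit of a string is its *root*. Let π_g ∈ {0, 1} be the sum modulo 2 of the roots in bundle g. Let r_0 be the root of L in bundle 0, and r_g the root of M_g in bundle g. With N the number of pairs of consecutive unequal bits in all strings, define

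κ = 15N + 2·∑_{g compound} π_g + π_0·(1 + r_0 + r_1 + r_2 + r_3 + r_4).

This NCF satisfies Σ. Take (u, v; R) ∈ Σ, fix an R-state, and minimize. The parity terms total at most 14. So in a minimizing world each string missed by R is constant, and each other string is constant up to its entry. The first term then contributes functions of pairs of successive R-terms of a trek, and no such pair is {u, v}.

A parity term whose bundle has a missed string can be made 0 by flipping that string; do this first for g ≥ 1 and then for g = 0. If R meets all of ℬ_0, it meets every M_g, so that r_0, ..., r_4 are fixed by the entries of ℬ_0 and unaffected by these flips. Thus each surviving parity term belongs to a bundle all of whose treks R meets, and it depends only on the entries of that bundle. By (2), these do not include both u and v. Hence κ_R splits at u, v.

Let ω_e give the value e_g to all bits of L_g and M_g in bundle g, for g = 1, ..., 4, and 0 to all other bits. These worlds have rank 0 and vary as Lemma 3 requires. Each of S and S′ misses exactly one string in bundle 0 and in each compound bundle, and none in the other bundles. So any other world in A_e or A′_e has rank at least 2, unless it differs from ω_e only by flipping the missed string of bundle 0. That flip costs 1 + e_1 + ... + e_4 in A_e, where L′ is flipped, and 2 + e_1 + ... + e_4 in A′_e, where L is flipped. Thus exactly one gap is 1 and the others are larger. By Lemma 3, this contradicts weak liftability. ∎

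Say that (i, j; S) *covers* T iff {i, j} ⊆ T ⊆ S. Call T *uncovered* iff no statement of Σ covers it.

**Lemma 5:** Let G = G(Σ).

(a) G is a chain graph.

(b) Every walk without colliders is a trek. A trek continued by a line or a forward arrow remains a trek.

(c) For each component τ with parents, some σ ∈ Σ has τ ⊆ D(σ) and has all parents of τ in its scope.

(d) If T is non-empty and uncovered and τ_r is the last component meeting T, then each member of T ∩ τ_r is adjacent to all other members of T.

*Proof:* Suppose σ yields u → v and σ′ yields v → u. Take the two treks from v to the ends of σ and the two from u to the ends of σ′ given by Definition 4, together with their initial segments. Both statements are active on this set. The scope of σ meets the one-term trek u, and that of σ′ meets the one-term trek v. By Lemma 4, some active statement has both u and v in its scope. Since all the treks start at u or v, its ends are u and v, contrary to their adjacency. So no edge gets both arrows.

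Next let v_0, ..., v_n be a walk which is not a trek, though all its proper segments are. Then n ≥ 2, and there is σ = (v_0, v_n; S) ∈ Σ with all inner terms outside S and hence in D(σ). Therefore v_0 → v_1 and v_{n−1} ← v_n. Such a walk contains a collider and ends with a backward arrow. Since every walk which is not a trek has such a segment, (b) follows.

Let v ∈ D(σ), and let v — w or v → w. Then w is not in the scope of σ, for otherwise w → v. By (b), w ∈ D(σ). So D(σ) is closed under lines and forward arrows. If σ yields u → v, then u ∉ D(σ), and so no walk along lines and forward arrows returns from v to u. This proves (a).

For (c), fix v ∈ τ. For each parent u of τ choose σ_u yielding an arrow from u into τ. By the closure just proved, v ∈ D(σ_u). Take the two corresponding treks from v to the ends of σ_u. Take also a walk from v to u which stays in τ until its last step; it is a trek by (b), and the scope of σ_u meets it. Apply Lemma 4 to all these treks, for all u, and their initial segments. The resulting statement σ has two distinct ends which are entries of treks starting at v. Hence v ∈ D(σ), and so τ ⊆ D(σ). Its scope misses τ but meets the walk to each parent. So it contains all parents.

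For (d), consider the one-term treks formed by the members of T. If no statement is active on them, all members of T are adjacent. Otherwise let σ, with scope S, be given by Lemma 4. Since T is uncovered, T − S is non-empty. No v ∈ T − S lies in the scope of an active statement, so each such v is adjacent to all other members of T. Hence v ∈ D(σ), and u → v for all u ∈ T ∩ S. Therefore T ∩ τ_r ⊆ T − S. ∎

Say that R *pins* a wire iff it meets the spine and every gate.

**Lemma 6:** Let (i_1, i_2; S) and (i_3, i_4; S′) belong to Σ. There are no wires U_0, ..., U_4 in G(Σ) such that:

(a) S and S′ both pin each of U_1, ..., U_4. The spine of U_g carries no variable of S other than i_g for g = 1, 2, and no variable of S′ other than i_g for g = 3, 4.

(b) S′ pins U_0, whereas S meets every gate of U_0 but misses its spine.

(c) For each g ≥ 1, U_0 and U_g can be linked to form a circuit safe for Σ.

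*Proof:* Suppose there were. Let z_1, ..., z_n be the spine bits of U_0, let J = 5·2ⁿ, and let λ_g be the product of the two bits joined by the g-th link. Define

κ⁰ = J·c(U_0) + 5(z_1 + 2z_2 + ... + 2^{n−1}z_n),

κ = κ⁰ + ∑_{g=1}^4 (J·c(U_g) + λ_g).

Fix an R-state, and minimize κ⁰ over the gate coordinates not fixed by it. The values obtained for different patterns z differ by at least 5, whereas the λ_g total at most 4. So the optimal pattern z is unique and remains the same when any of the other four summands of κ are added. Given z, those summands are minimized independently. Consequently

κ_R = ∑_{g=1}^4 (κ⁰ + J·c(U_g) + λ_g)_R − 3κ⁰_R.

By (c) and Lemma 2, κ satisfies Σ.

Let ω_e give the value e_g to the spine bits of U_g, for g ≥ 1, and 0 to all other coordinates. These worlds have rank 0 and, by (a), vary as Lemma 3 requires. A wire pinned by R cannot be altered within the R-state of ω_e without acquiring positive cost. Hence every other world in A_e or A′_e has rank at least J, with one exception: in A_e we may set all z_p to 1, which gives rank J − 5 + e_1 + ... + e_4. So there is a unique least gap, and Lemma 3 gives a contradiction. ∎

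*Proof of Theorem 3:* By Lemma 5, G = G(Σ) is a chain graph. Suppose that Σ is not contained in Sep(G). By Lemma 1(a), some statement of Σ has an open walk. Choose σ = (i, j; S) ∈ Σ and an open walk W for it with the least possible number m of colliders. Since W is not a trek if m = 0, Lemma 5(b) gives m ≥ 1. By Lemma 1(b):

(3) Every walk with fewer than m colliders, all taken as gates, is safe for Σ.

The colliders of W lie in different components. Otherwise we could connect two of them by lines, from a position carrying a variable of S to another such position, and obtain an open walk with fewer colliders.

For r < m, let t_r be the last variable of S occurring in the r-th collider, and let b_r be the position just after that collider. Let t_m be the first variable of S occurring in the m-th collider, and let b_m be the position just before it. Put T = {t_1, ..., t_m}.

*Case 1: T is uncovered.* By Lemma 5(d) there is an r such that all other members of T are parents of the component τ of t_r. Let σ* = (k, l; S*) be given for τ by Lemma 5(c). We apply Lemma 6 with σ* as the first statement and σ as the second.

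Let U_0 be the r-th collider of W, as a wire without gates. Let U_1 and U_2 be treks from k and l to t_r having no term in S* except the first, also without gates. Let U_3 and U_4 be the parts of W before and after the r-th collider, with their colliders as gates.

S and S* pin U_1 and U_2, since t_r ∈ S. They pin U_3 and U_4 as well: both contain T − {t_r}, S contains i and j, and S* contains the two variables flanking the r-th collider. As W is open, condition (a) holds. Condition (b) holds because S contains t_r and S* misses τ.

For (c), link U_3 and U_4 to U_0 as in W. Each of these two circuits is safe by (3). Link the last position of U_1, and that of U_2, to a position of U_0 carrying t_r. Once the two copies of t_r are identified, any path in either circuit is a trek by Lemma 5(b). So these circuits are safe too, contrary to Lemma 6.

*Case 2: T is covered by σ′ = (k, l; S′) ∈ Σ.* Then m ≥ 2, and k = t_r and l = t_s for some r < s. Attach to W at b_r a new branch which repeats the adjoining part of the r-th collider, from b_r as far as the chosen occurrence of t_r. Do the same at b_s. We obtain a tree of positions with four leaves, carrying i, j, k, and l. The inner positions of the new branches carry no variables of S.

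Each new branch leaves W by a forward arrow and continues by lines. So the colliders of the walk between any two leaves are just the colliders of W lying on it; take these as gates throughout. Since b_r and b_s lie after the first collider of W and before the last, all these walks except W itself have fewer than m colliders. By (3), they are safe.

S′ includes T and so meets every collider of the walk from k to l. By the minimality of m, that walk is not open for σ′. Hence one of its inner spine positions, x, carries a variable of S′.

We apply Lemma 6 with σ first and σ′ second. Let U_0 be the walk from k to l without its two end positions. Let U_1 and U_2 be the walks in the tree from the leaves i and j to x. Let U_3 and U_4 consist of the single positions k and l. Conditions (a) and (b) follow from T ⊆ S ∩ S′, the choice of x, and the fact that no spine position of the tree other than a leaf carries a variable of S.

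Link U_3 and U_4 to the respective ends of U_0. Each circuit so formed is part of the safe wire from k to l. Link U_1 to U_0 at the two copies of x. This circuit maps into the subtree spanned by the leaves i, k, l. The image of an R-path between distinct variables contains an R-path between the same variables in that subtree. Being simple, the latter uses at most two of the three branches, so it lies in one of the three safe wires between these leaves. Hence the circuit is safe. The same holds for U_2, with j in place of i. Again Lemma 6 is contradicted.

Thus Σ ⊆ Sep(G). It remains to prove the local equivalence. Fix the ranges. The functions on worlds form the direct sum of the spaces E_T, for T ⊆ I, where E_T consists of the functions depending only on T and having mean 0 in each variable of T. Write a measure as the uniform measure times 1 + ∑ h_T, with h_T ∈ E_T and T non-empty.

A statement (i, j; S) says that the E_T-component of log P_S vanishes for each T it covers. At h = 0, the derivative of this component is h ↦ h_T. Choose one such equation from Σ for each covered T. By the implicit function theorem, a measure which is near the uniform one and satisfies Σ is determined by its components h_T with T uncovered.

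Now take f_T ∈ E_T for each non-empty uncovered T, and let f_r be the sum of those f_T for which τ_r is the last component meeting T. By Lemma 5(d), f_r ∈ F_r. So the measure P^f of (1) satisfies Sep(G), and hence Σ. Since f_r has mean 0 over the values of τ_r, the derivative of f ↦ h at f = 0 is given by h_T = f_T for uncovered T. By the inverse function theorem, the uncovered components of P^f take all values near 0 as f varies near 0. Hence every measure sufficiently near the uniform one which satisfies Σ is some P^f, and so satisfies Sep(G). ∎

*Proof of Theorem 2:* Suppose Σ and Sep(G) are satisfied by the same NCFs. By the second part of Theorem 1, Σ ⊆ Sep(G). So the lifts provided by the first part satisfy Σ.

Conversely, let Σ be liftable, and let G be as in Theorem 3. Every NCF satisfying Sep(G) satisfies Σ. If κ satisfies Σ, take a lift P_t satisfying Σ. By Theorem 3, it satisfies Sep(G) for t near 1. These are polynomial conditions on P_t, so by analyticity they hold for all t. Hence κ satisfies Sep(G). ∎

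*Proof of Theorem 4:* Let Σ be weakly liftable and parametrizable, and let G be as in Theorem 3. The uniform measure satisfies Σ. So the equations of Sep(G) hold on a non-empty open set of parameters, and by analyticity on all of them. Together with Σ ⊆ Sep(G), this shows that Σ and Sep(G) are satisfied by the same strictly positive measures. By transfer the same holds for hyperreal measures, and then by weak liftability for NCFs. The converse follows from Theorem 2 and the parametrization (1). ∎

*A counter-example to the converse of Theorem 3:* Let Σ say that X is independent of Y, that X′ is independent of Y′, and that each of the pairs X, Y′ and X′, Y is independent given the other two variables. Then G(Σ) consists of the lines X — X′ and Y — Y′.

If a strictly positive P satisfies Σ, then log P is a sum of functions of the pairs XX′, YY′, XY, and X′Y′. So is log Q for Q = P_{XX′}·P_{YY′}, and Q has the same marginals as P on these four pairs. Hence the sum of (P − Q)(log P − log Q) over all worlds is 0, which forces P = Q. So the conclusion of Theorem 3 holds, even for all strictly positive measures.

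However, for binary variables the NCF

κ = 2|X − X′| + 2|Y − Y′| + XY − X′Y′

satisfies Σ and makes X and Y dependent given X′ and Y′. Therefore it has no weak lift satisfying Σ.

## Notes

¹ By the semi-graphoid rules, the independence of K and L given M is equivalent to the statements (i, j; S) with i ∈ K, j ∈ L, and M ∪ {i, j} ⊆ S ⊆ K ∪ L ∪ M; cf. Matúš (1992).

² See Spohn (1988), sect. 7, and, for the connection with tropical arithmetic, Schipper (2026). In that language, weak liftability asks whether the tropicalized independence equations have any integer solutions beyond the positive tropicalization of the model; cf. Speyer and Williams (2005) and Maclagan and Sturmfels (2015). Lemma 3 applies the standard observation of that field that a term of least order cannot cancel alone.

³ The word "trek" is borrowed from the theory of causal graphs, where it denotes a connection without colliders. Here it is defined before there is a graph; Lemma 5(b) relates the two usages.

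⁴ For a characterization of graphical independence models of a different kind, by closure properties relative to a preorder, see Sadeghi (2017).

⁵ A variable without coordinates is constant. To avoid constant variables, give each variable one more bit and charge a large cost for setting it to 1. This affects none of the arguments.

⁶ This is a variant of the route criterion of Studený (1998).
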